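# Minimax Extrapolation of Periodically Correlated Processes with Finitely Many Cycle Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear estimation of $A\zeta=\int_0^\infty a(t)\zeta(t)\,dt$ from the past of a periodically correlated process of period $T$. The mean energy per period is at most $P$, and the correlation function contains only the cycle frequencies $2\pi k/T$ with $|k|\le n$. Under summability conditions on $a$, we express the minimax error and a least favorable process through a scalar extremal problem. The errors increase strictly with $n$, from Grenander's stationary value towards the known value for unrestricted cycle frequencies. If $a$ has bounded variation, the relative gap is $(\gamma T/(2\pi^2)+o(1))\,n^{-1}\log n$, where $\gamma\ge0$ is determined by a Hankel operator. If $\gamma>0$ and $a$ has a derivative whose $L^2$ norms over successive periods are summable, we also find the exact term of order $1/n$.

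**Keywords.** Periodically correlated process, cycle frequency, minimax estimation, least favorable process, Hankel operator.

## 1. Introduction

The extrapolation of a stationary process with known spectrum is the subject of the theory of Kolmogorov [1], Wiener [2] and Krein (see [3]). Grenander [4] treated the case where only the variance is known as a game, whose value is given by the greatest eigenvalue of an integral operator. Franke [5] studied general convex classes of spectra. Periodically correlated processes in continuous time go back to Gladyshev [6], who expanded their correlation functions in Fourier series over the cycle frequencies. Their applications are surveyed in [7].

Dubovets'ka and Moklyachuk [8] carried Grenander's game over to these processes. They obtained the value $P\nu^2$, where $P$ bounds the energy per period and $\nu$ is the norm of a block Hankel operator. Later work treats noisy observations, other classes of spectral densities, and periodically correlated increments [9, 10].

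In [4] the only cycle frequency is zero, while in [8] all are allowed. Many models lie in between. For example, a stationary signal modulated by a trigonometric polynomial has finitely many cycle frequencies. We ask how much the forecaster gains from knowing that only the first $n$ occur. To our knowledge, only the two extreme cases have been treated.

Theorem 1 reduces the game for every $n$ to a scalar extremal problem and shows that each additional cycle frequency strictly increases the error. Theorem 2 gives the gain up to $o(n^{-1}\log n)$ when $a$ has bounded variation, and up to $o(1/n)$ under a condition on $a'$. To leading order, the gain equals that of observing the process for an extra time $T\log n/(2\pi^2n)$.

The proofs borrow several classical ideas:

- the decomposition of positive band matrices, a special case of [11];
- the properties of maximizing vectors of Hankel operators found by Adamjan, Arov and Krein [12];
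- the continuous factorization of reproducing kernels, as in Kriete [13];
- Bode's relation between gain and phase [14], by which a large gain at high frequencies acts at low frequencies as an advance in time.

## 2. Cycle frequencies and weighted prediction errors

**Definition 1** [6]. A complex, centered, mean square continuous process $\zeta$ is *periodically correlated* (PC) with period $T$ if $K(t,s)=E\zeta(t)\overline{\zeta(s)}$ satisfies $K(t+T,s+T)=K(t,s)$.

Put $\omega=2\pi/T$ and $B_k(t)=T^{-1}\int_0^TK(t+s,s)e^{-ik\omega s}ds$. The numbers $k\omega$ with $B_k\not\equiv0$ are the *cycle frequencies* of $\zeta$.

**Definition 2.** For $n\ge0$, the class $\mathbf Y_n$ consists of the PC processes with
$$\int_0^TE|\zeta(t)|^2dt\le P,\qquad B_k\equiv0\ \text{ for }|k|>n. \tag{1}$$

Thus $\mathbf Y_0$ is Grenander's class of stationary processes with variance at most $P/T$. The class in [8] is introduced through a pointwise bound on the variance, but the value $P\nu^2$ is computed there under the integrated bound in (1). We use the integrated bound throughout.

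Let $a$ be a nonzero function on $[0,\infty)$, and let $a_j(t)=a(t+jT)$ for $0\le t<T$. As in [8], we assume
$$\sum_{j\ge0}\|a_j\|<\infty,\qquad\sum_{j\ge0}(j+1)\|a_j\|^2<\infty. \tag{2}$$
Norms without a subscript are $L^2$ or $\ell^2$ norms. Functions on a half-line are extended by zero.

Let $\Lambda$ be the set of estimates $\hat A\zeta=\int c(t)\zeta(t)dt$ with $c\in\mathcal C=C_c^\infty(-\infty,0)$, and put $\Delta(\zeta,\hat A)=E|A\zeta-\hat A\zeta|^2$. For each process these estimates are dense in the closed linear span of its past.

Define $\Gamma:\ell^2\to L^2(0,\infty)$ by
$$(\Gamma y)(t)=\sum_{p\ge0}y_p\,a(t+pT),\qquad \nu=\|\Gamma\|.$$
By (2), $\Gamma$ is a Hilbert–Schmidt operator, and $Q=\Gamma\Gamma^*$ is the operator of [8] written in the time domain. We shall also use Young's inequality in the form
$$\Big\|\sum_py_pf(\cdot+pT)\Big\|_{L^2(\mathbb R)}\le\|y\|\sum_j\|f\|_{L^2(jT,(j+1)T)}. \tag{3}$$

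Write $\hat h(\xi)=\int h(t)e^{i\xi t}dt$. Let $\Pi$ be the projection onto the Hardy space $H^2$ of transforms of functions in $L^2(0,\infty)$. For a weight $u\ge0$ put
$$D_u(h)=\inf_{c\in\mathcal C}\frac1{2\pi}\int|\hat h-\hat c|^2u\,d\xi .$$
This quantity increases with $u$. Call $u$ *regular* if $\int(1+\xi^2)^{-1}\log u\,d\xi>-\infty$. We use two classical facts [3].

**(F1)** For a finite measure $w$, the number $\inf_c\int|\hat a-\hat c|^2dw$ depends only on the absolutely continuous part of $w$. It is zero if the density of that part is not regular.

**(F2)** Let $u\le1$ be regular, and write $u=|\phi|^2$ with $\phi$ outer. Then the functions $\bar\phi\hat c$, $c\in\mathcal C$, are dense in $(H^2)^\perp$. The operator $R_u$ on $L^2(0,\infty)$ given by $\widehat{R_uh}=\Pi(\bar\phi\hat h)$ is an injective contraction, and for every bounded weight $v$,
$$D_{uv}(h)=D_v(R_uh),\qquad D_u(h)=\|R_uh\|^2 .$$

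A function of $\xi$ is called *periodic* if it has period $\omega$, and $\langle f\rangle$ denotes its mean. A *cell* is an interval $[j\omega,(j+1)\omega)$. Put
$$\Omega=(n+1)\omega,\qquad I_j=[j\omega,j\omega+\Omega).$$
Let $\mathcal U_n$ be the set of weights that have, almost everywhere, the form
$$u=\sum_{j\in\mathbb Z}p_j\mathbf 1_{I_j},\qquad p_j\ge0\text{ periodic},\qquad\sum_jp_j\le1. \tag{4}$$

**Lemma 1.** *If $\zeta\in\mathbf Y_n$ and $b\in L^1\cap L^2(\mathbb R)$, then*
$$E\Big|\int b\zeta\,dt\Big|^2\le\frac PT\max_\xi\sum_{k=0}^n|\hat b(\xi+k\omega)|^2 .$$

*Proof.* Multiplying $K(t,s)$ by $(1-|t-s|/N)_+$ preserves positive definiteness and (1). By dominated convergence as $N\to\infty$, we may assume that the $B_k$ have compact support. Put $f_k(\xi)=(2\pi)^{-1}\int B_k(t)e^{-i\xi t}dt$. Since $K(t,s)=\sum_kB_k(t-s)e^{ik\omega s}$,
$$E\Big|\int b\zeta\,dt\Big|^2=\sum_{|k|\le n}\int f_k(\xi)\hat b(\xi)\overline{\hat b(\xi-k\omega)}\,d\xi=\int_0^\omega\sum_{j,l}M_{jl}(\lambda)\beta_j\bar\beta_l\,d\lambda,$$
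where $M_{jl}(\lambda)=f_{j-l}(\lambda+j\omega)$ and $\beta_j=\hat b(\lambda+j\omega)$.

This form is bounded on $L^2$ and nonnegative on a dense set. Hence $M(\lambda)\ge0$ almost everywhere, and $\int_0^\omega\operatorname{tr}M\,d\lambda=B_0(0)\le P/T$.

We have $M_{jl}=0$ for $|j-l|>n$. Cholesky elimination therefore writes each finite section of $M$ as a sum of nonnegative rank-one matrices, each supported on at most $n+1$ consecutive indices. By the Cauchy–Schwarz inequality, the integrand is at most $\operatorname{tr}M\cdot\sup_j\sum_{k=0}^n|\beta_{j+k}|^2$. ∎

**Lemma 2.** *Let $\ell\ge0$ and $\int\ell\,(1+\xi^2)^{-1}d\xi<\infty$. Let $\psi$ be analytic in the upper half-plane, with real part equal to the Poisson integral of $\ell/2$. For $h\in L^2(0,\infty)$ define $h_s$ by $\hat h_s=\Pi(e^{-s\bar\psi}\hat h)$. Then*
$$\|h\|^2-\|h_1\|^2=\int_0^1\frac1{2\pi}\int\ell\,|\hat h_s|^2\,d\xi\,ds. \tag{5}$$

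*Proof.* For $\operatorname{Im}z>0$ let $k_z(t)=e^{-i\bar zt}$, $t>0$. Then $\hat k_z=i/(\xi-\bar z)$, $(k_z,k_w)=i/(w-\bar z)$ and $(k_z)_s=e^{-s\overline{\psi(z)}}k_z$. The Herglotz formula gives
$$\big(\overline{\psi(z)}+\psi(w)\big)(k_z,k_w)=\frac1{2\pi}\int\frac{\ell(\xi)\,d\xi}{(\xi-\bar z)(\xi-w)}=\frac1{2\pi}\int\ell\,\hat k_z\overline{\hat k_w}\,d\xi .$$
So (5) holds on the span of the $k_z$, by differentiation of $\|h_s\|^2$.

This span is dense. If its elements $h^{(j)}$ converge to $h$, then by (5) the functions $\sqrt\ell\,\hat h^{(j)}_s$ form a Cauchy sequence in $L^2(ds\,d\xi)$. Their limit is $\sqrt\ell\,\hat h_s$, so (5) extends to $h$. ∎

For the asymptotic results we impose one of two conditions. The second implies the first.

**(V)** The function $a$ is right-continuous and has bounded variation on $[0,\infty)$.

**(S)** The function $a$ is locally absolutely continuous on $[0,\infty)$, and $\sum_j\|a_j'\|<\infty$.

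Under (V), uniformly over $h=\Gamma y$ with $\|y\|\le1$,
$$\sup|h|\le C,\qquad\lim_{t\downarrow0}h(t)=h(0),\qquad\int_{|\xi|>\lambda}|\hat h|^2d\xi\le\frac C\lambda\quad(\lambda>0). \tag{6}$$
The first two statements hold because $\sum_j\sup|a_j|<\infty$ and $\sum_p\operatorname{Var}(a;(pT,pT+t])\to0$. For the third, note that for $0<t\le T$,
$$\|a(\cdot+t)-a\|_{L^2(jT,(j+1)T)}\le\sqrt t\,\operatorname{Var}(a;[jT,(j+2)T]).$$
With (3) and the boundedness of $h$, this gives $\int|e^{-it\xi}-1|^2|\hat h|^2d\xi\le Ct$, a bound that is trivial for $t>T$. Now average over $0<t<2/\lambda$. Under (S), inequality (3) also gives $\|h'\|\le C$.

We treat the two cases together, with the parameters
$$\text{(V):}\quad m=\lfloor n/\sqrt{\log n}\rfloor,\quad\theta_n=\frac{\log n}n;\qquad\qquad\text{(S):}\quad m=\lfloor\sqrt n\rfloor,\quad\theta_n=\frac1n .$$
In both cases put $r=m\omega$ and $\kappa=n^{-7/8}$. Note that $mn^{-2}\log n=o(\theta_n)$.

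**Lemma 3.** *Assume (2) and either (V) or (S). Let $0\le\ell_1\le\kappa$. Let $\ell_2\ge0$ vanish on $(-r,r)$ and satisfy, for a fixed $C$,*
$$\ell_2(\xi)\le C\xi^2\,\frac{\log n}{n^2},\qquad\tau:=\frac1{2\pi}\int\frac{\ell_2}{\xi^2}\,d\xi\le C\,\frac{\log n}n. \tag{7}$$
*Then, uniformly in $\ell_1$, $\ell_2$ and $h=\Gamma y$ with $\|y\|=1$,*
$$\|h\|^2-D_{e^{-\ell_1-\ell_2}}(h)=\frac1{2\pi}\int\ell_1|\hat h|^2d\xi+\tau|h(0)|^2+o(\theta_n). \tag{8}$$

*Proof.* Define $h_s$, $0\le s\le1$, as in Lemma 2, with
$$\psi(z)=\frac1{2\pi i}\int\Big(\frac1{\xi-z}-\frac1\xi\Big)\ell_2(\xi)\,d\xi .$$
For real $|z|\le r/2$ we have
$$|\psi(z)|\le2\tau|z|,\qquad|\psi(z)+i\tau z|\le2\tau z^2/r. \tag{9}$$
By (6) and (9),
$$\|h_s-h\|^2\le C\int\min(1,\tau^2\xi^2)|\hat h|^2d\xi+\frac Cr\le C\Big(\tau+\frac1r\Big)\le Cn^{-1/2}. \tag{10}$$
We first show that
$$\|h\|^2-\|h_1\|^2=\tau|h(0)|^2+o(\theta_n). \tag{11}$$

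*Case (V).* Define $f$ by $\hat f=e^{-\bar\psi}\hat h$. The left side of (11) equals
$$\frac1{2\pi}\int(1-e^{-\ell_2})|\hat h|^2d\xi+\int_{-\infty}^0|f|^2dt .$$
The first term is $O(1/r)=o(\theta_n)$. By (6) and (9),
$$\|f-h(\cdot+\tau)\|^2_{L^2(\mathbb R)}\le C\int\min\Big(1,\frac{\tau^2\xi^4}{r^2}\Big)|\hat h|^2d\xi+\frac Cr\le C\Big(\sqrt{\frac\tau r}+\frac1r\Big)=o(\theta_n).$$
So the second term is $\int_0^\tau|h|^2dt+o(\theta_n)$, and (11) follows from (6).

*Case (S).* The contraction $h\mapsto h_s$ commutes with left translations on $L^2(0,\infty)$. Hence $h_s'=(h')_s$ and $\|h_s'\|\le C$. By (10),
$$|h_s(0)-h(0)|^2\le2\|h_s-h\|\,\|h_s'-h'\|\le Cn^{-1/4}.$$
Also $-i\xi\hat h_s=h_s(0)+\widehat{h_s'}$, and (7) gives $\int\ell_2\xi^{-2}|\widehat{h_s'}|^2d\xi\le Cn^{-2}\log n$. Therefore
$$\frac1{2\pi}\int\ell_2|\hat h_s|^2d\xi=\tau|h(0)|^2+O(n^{-9/8}\log n),$$
and Lemma 2 gives (11).

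Finally, let $v=e^{-\ell_1}$. By (F2), $D_{e^{-\ell_1-\ell_2}}(h)=D_v(h_1)$. For $c\in\mathcal C$ we have $h_1\perp c$, so
$$\frac1{2\pi}\int v|\hat h_1-\hat c|^2d\xi\ge\frac1{2\pi}\int v|\hat h_1|^2d\xi-2\kappa\|h_1\|\|c\|+e^{-\kappa}\|c\|^2 .$$
Thus $c=0$ is optimal up to $O(\kappa^2)$. Using (10), we get
$$D_v(h_1)=\|h_1\|^2-\frac1{2\pi}\int\ell_1|\hat h|^2d\xi+O(\kappa^2+\kappa n^{-1/4}).$$
The error is $o(1/n)$. Together with (11), this proves (8). ∎

## 3. Minimax estimation in the classes $\mathbf Y_n$

For a density or measure $\sigma$ on $\mathbb R$, put $w_\sigma=\sum_{k=0}^n\sigma(\cdot-k\omega)$.

**Theorem 1.** *Let $a\ne0$ satisfy (2). For every $n\ge0$,*
$$\inf_{\hat A\in\Lambda}\sup_{\zeta\in\mathbf Y_n}\Delta(\zeta,\hat A)=\max_{\zeta\in\mathbf Y_n}\inf_{\hat A\in\Lambda}\Delta(\zeta,\hat A)=\Delta_n,$$
*where*
$$\Delta_n=P\omega\max_\sigma D_{w_\sigma}(a)=P\max_{\|y\|=1,\ u\in\mathcal U_n}D_u(\Gamma y) \tag{12}$$
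*and $\sigma$ ranges over probability densities. The sequence $\Delta_n$ is strictly increasing and tends to $P\nu^2$.*

*Let $\sigma$ be a maximizer. Let $\eta$ be the component of $\hat a$ orthogonal to all $\hat c$, $c\in\mathcal C$, in $L^2(w_\sigma)$. Let $Z$ be a centered orthogonal random measure with $E|dZ|^2=\sigma\,d\xi$. Then a least favorable process is*
$$\zeta^0(t)=\frac P{T\sqrt{\Delta_n}}\sum_{k=0}^ne^{ik\omega t}\int\overline{\eta(\xi+k\omega)}\,e^{i\xi t}\,dZ(\xi). \tag{13}$$

*Proof.* **Upper bound.** By Lemma 1, the upper value of the game is at most
$$\frac PT\inf_{c\in\mathcal C}\max_\sigma\int|\hat a-\hat c|^2dw_\sigma ,$$
where $\sigma$ ranges over the weak\* compact set of positive measures of mass at most one. The integral is convex in $c$. It is affine and weak\* continuous in $\sigma$, because $\hat a-\hat c$ is continuous and vanishes at infinity. Under these conditions Fan's minimax theorem [15] allows us to interchange the infimum and the maximum. By (F1) and homogeneity, the maximizer may be taken to be a probability density. This gives the first expression in (12) as an upper bound.

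**Equality of the two expressions.** Given a probability density $\sigma$, put $\rho=\omega\sum_j\sigma(\cdot+j\omega)$, so that $\langle\rho\rangle=1$. Let $p_j$ be the periodic function equal to $\omega\sigma/\rho$ on the $j$-th cell, with $0/0=0$. Then $\omega w_\sigma=\rho u$, with $u$ as in (4). Conversely, every periodic $\rho\ge0$ of mean one and every $u\in\mathcal U_n$ give $\rho u=\omega w_\sigma$ for some $\sigma\ge0$ with $\int\sigma\le1$.

For $y\in\ell^2$ put $Y(\xi)=\sum_py_pe^{-ipT\xi}$. By (3), $Y\hat a\in L^2$, $\Pi(Y\hat a)=\widehat{\Gamma y}$ and $Y\hat c\perp H^2$. Hence
$$D_{|Y|^2u}(a)\ge D_u(\Gamma y).$$
If $\sum y_pz^p$ is outer, the functions $Y\hat c$ are dense in $(H^2)^\perp$ by Beurling's theorem, and equality holds. If $\langle\log\rho\rangle>-\infty$, then $\rho=|Y|^2$ for such an outer $y$ of norm one. Otherwise $D_{\rho u}(a)=0$ by (F1).

So the two expressions in (12) agree and both maxima are attained. They are positive by (F2), since constants $p_j$ proportional to $(1+j^2)^{-1}$ give a regular weight.

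**Lower bound.** We have $\int|\eta|^2w_\sigma\,d\xi=T\Delta_n/P$. The cycle frequencies of (13) are among the numbers $(k-l)\omega$ with $0\le k,l\le n$, and $\int_0^TE|\zeta^0|^2dt=P$. So $\zeta^0\in\mathbf Y_n$. For every estimate in $\Lambda$,
$$E\big[(A\zeta^0-\hat A\zeta^0)\overline{Z(\mathbb R)}\big]=\frac P{T\sqrt{\Delta_n}}\int(\hat a-\hat c)\,\bar\eta\,w_\sigma\,d\xi=\sqrt{\Delta_n}.$$
Since $E|Z(\mathbb R)|^2=1$, it follows that $\Delta(\zeta^0,\hat A)\ge\Delta_n$.

**Dependence on $n$.** Let $(y,u)$ be the optimal pair obtained from a maximizing $\sigma$. The weight $u$ is regular by (F1). The same functions $p_j$ define a weight $\tilde u\in\mathcal U_{n+1}$, and $u=\tilde uv$ with $v\le1$ and $v<1$ on a set of positive measure. The function $f=R_{\tilde u}\Gamma y$ is nonzero, so $\hat f\in H^2$ is nonzero almost everywhere. Hence
$$\frac{\Delta_n}P=D_v(f)\le\frac1{2\pi}\int v|\hat f|^2d\xi<\|f\|^2\le\frac{\Delta_{n+1}}P .$$

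Clearly $\Delta_n\le P\nu^2$. For the limit, take $q_j$ proportional to $(1+j^2)^{-1}$ with sum one, and put $p_j=q_{j+\lfloor n/2\rfloor}$. The resulting weights $u_n$ are regular and increase to $1$. Their outer factors, normalized to be positive at $i$, satisfy $\phi_n(i)\to1$. Therefore
$$\frac1\pi\int\frac{|\phi_n-1|^2}{1+\xi^2}\,d\xi\le2-2\phi_n(i)\to0 .$$
Since $|\phi_n|\le1$, we get $R_{u_n}h\to h$ for every $h$. Thus $\Delta_n\to P\nu^2$. ∎

Under (V), every eigenfunction of $Q$ for the eigenvalue $\nu^2$ lies in the range of $\Gamma$, and so has a value at $0$. Define
$$\gamma=\min\{|g(0)|^2:\ Qg=\nu^2g,\ \|g\|=1\},\qquad L=\sum_{k\ge1}\frac{\log(k(k+1))}{k(k+1)}=2.046\ldots$$
Fix a minimizing $g$. If $\gamma>0$, the eigenvalue $\nu^2$ is necessarily simple.

**Theorem 2.** *Let $a\ne0$ satisfy (2).*

*(a) Under condition (V),*
$$\Delta_n=P\nu^2\Big[1-\frac{\gamma T}{2\pi^2}\,\frac{\log n}n+o\Big(\frac{\log n}n\Big)\Big].$$

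*(b) Under condition (S), if $\gamma>0$, then $(a,g)\ne0$ and*
$$\Delta_n=P\nu^2\Big[1-\frac{\gamma T}{2\pi^2n}\Big(\log\frac{4\pi^2n\,|(a,g)|^2}{\gamma T\nu^2}+1+\pi+L\Big)+o\Big(\frac1n\Big)\Big].$$
*If $\gamma=0$ under (S), then $\Delta_n=P\nu^2-o(1/n)$.*

*Proof.* **The maximizing vector.** This step follows the ideas of [12]. Put
$$x=\nu^{-1}\Gamma^*g,\qquad\rho(\xi)=\Big|\sum_px_pe^{-ipT\xi}\Big|^2 .$$
Then $\|x\|=1$, $\Gamma x=\nu g$ and $|x_0|=|(a,g)|/\nu$. If $S$ is the right shift on $\ell^2$, then $\Gamma S^jx=\nu g(\cdot+jT)$ on $(0,\infty)$. Hence $(g(\cdot+jT),g)=(S^jx,x)$ for $j\ge0$. Comparing Fourier coefficients, we obtain
$$\frac1{2\pi}\int f|\hat g|^2d\xi=\langle f\rho\rangle\qquad\text{for bounded periodic }f. \tag{14}$$

Suppose $\gamma>0$, and write $\sum x_pz^p=\vartheta(z)\sum y_pz^p$ with $\vartheta$ inner. Then $\widehat{\Gamma x}=\Pi\big(\vartheta(e^{-iT\xi})\widehat{\Gamma y}\big)$, so $\|\Gamma y\|\ge\nu$. Since $\nu^2$ is simple, $\vartheta$ is constant. Thus $x$ is outer, and
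$$\langle\log\rho\rangle=\log|x_0|^2>-\infty .$$

Put $\varepsilon=\gamma/(\pi\Omega)$ and
$$d_n=\varepsilon\big(\langle\log(2\rho/\varepsilon)\rangle+1+\pi+L\big),$$
with $d_n=0$ if $\gamma=0$. Both parts of the theorem follow from
$$1-\frac{\Delta_n}{P\nu^2}=d_n+o(\theta_n). \tag{15}$$

**Two auxiliary profiles.** For $0<\alpha<1$ let
$$V(\alpha)=\frac{(1-\alpha)^2}{\alpha^2+(1-\alpha)^2},\qquad G(\alpha)=-\frac{\log V(\alpha)}{\alpha^2}-\frac{\log V(1-\alpha)}{(1-\alpha)^2}.$$
The function $V$ decreases, and $V(\alpha)+V(1-\alpha)=1$. Elementary minimization gives
$$-\frac{\log p}{\alpha^2}-\frac{\log q}{(1-\alpha)^2}\ge G(\alpha)\qquad(p,q\ge0,\ p+q\le1). \tag{16}$$
The substitution $z=\alpha/(1-\alpha)$ gives
$$\int_0^1\frac{-\log V(\alpha)}{\alpha^2}\,d\alpha=\int_0^\infty\frac{\log(1+z^2)}{z^2}\,dz=\pi,\qquad\int_0^1G\,d\alpha=2\pi. \tag{17}$$
Also $G\le C\log n$ on $[r/\Omega,1-r/\Omega]$.

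For $s\ge1$ let $W(s)=1/(2k(k+1))$, where $k=\lfloor s\rfloor$. Then
$$\int_1^\infty\frac{-\log W(s)}{s^2}\,ds=\log2+L,\qquad\int_J\frac{ds}{s^2W(s)}\le2 \tag{18}$$
for every interval $J\subset[1,\infty)$ of length at most one. Indeed, for $J=[k+t,k+1+t]$ with $0\le t<1$, the last integral equals
$$2-\frac{2t(1-t)}{(k+t)(k+1+t)} .$$

We also use the following averaging rule. If $f\ge0$ is periodic and $\chi\ge0$ varies by a factor $1+O(1/n)$ on each cell, then
$$\int f\chi\,d\xi=(1+O(1/n))\,\langle f\rangle\int\chi\,d\xi. \tag{19}$$

**Upper bound.** We prove the inequality "$\ge$" in (15). It is trivial if $\gamma=0$, so let $\gamma>0$. We need only consider those $n$ for which $\Delta_n\ge P\nu^2(1-d_n)$.

Let $(y,u)$ be optimal in (12), and put $h=\Gamma y$. Then $\|h\|^2\ge\nu^2(1-d_n)$. The eigenvalue $\nu^2$ is simple and isolated. So, after multiplying $y$ by a unimodular constant, $\|y-x\|^2\le Cd_n$. By (6),
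$$\|h-\nu g\|+|h(0)-\nu g(0)|\le C\sqrt{n^{-1}\log n}. \tag{20}$$

Write $u$ as in (4). Let $\mu_0$ be the sum of those $p_j$ for which $I_j$ does not meet $(-r,r)$, and put $\mu=\max(\mu_0,n^{-2})$. With $\alpha=|\xi|/\Omega$ and $s=(|\xi|-r)/\Omega$, define
$$\ell_1=\min(\mu_0,\kappa)\mathbf 1_{(-r,r)},\qquad
\ell_2=\begin{cases}\min\{-\log u,\ \alpha^2G(\alpha)\},&r<|\xi|<\Omega-r,\\ \min\{-\log u,\ 1-\log(\mu W(s))\},&|\xi|>\Omega+r,\\0,&\text{otherwise.}\end{cases}$$
Since $u\le1-\mu_0$ on $(-r,r)$, we have $u\le e^{-\ell_1-\ell_2}$ on the whole line. The second entries in the minima ensure (7). We now bound $\tau$ from below.

No $I_j$ contains both $\xi$ and $\xi-\Omega$, so $u(\xi)+u(\xi-\Omega)\le1$. Hence, for $r<\xi<\Omega-r$,
$$\frac{\ell_2(\xi)}{\alpha^2}+\frac{\ell_2(\xi-\Omega)}{(1-\alpha)^2}\ge G(\alpha).$$
This is immediate if either minimum equals its second entry, and otherwise follows from (16). By (17),
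$$\int_{r<|\xi|<\Omega-r}\frac{\ell_2}{\xi^2}\,d\xi\ge\frac{2\pi-o(1)}\Omega. \tag{21}$$

On $F=\{|\xi|>\Omega+r\}$, the inequality $-\log z\ge1-z$ gives
$$\ell_2\ge1-\log(\mu W)-\frac u{\mu W}.$$
An interval $I_j$ that meets $F$ does not meet $(-r,r)$, and on $I_j\cap F$ the variable $s$ runs over an interval of length at most one. So (18) and (19) give
$$\int_F\frac{u\,d\xi}{\mu Ws^2}\le2\Omega\,(1+O(1/n))\sum_{j:\,I_j\cap F\ne\emptyset}\Big\langle\frac{p_j}\mu\Big\rangle\le2\Omega+O(1).$$
Moreover $\int_Fs^{-2}d\xi=2\Omega$, and $\xi^{-2}=(1+O(m/n))(\Omega s)^{-2}$ on $F$. Using (18) and (19) again, we find
$$\int_F\frac{\ell_2}{\xi^2}\,d\xi\ge\frac2\Omega\big(\langle\log(2/\mu)\rangle+L\big)-o(\theta_n). \tag{22}$$

Now $\nu^2-\Delta_n/P\ge\|h\|^2-D_{e^{-\ell_1-\ell_2}}(h)$, and Lemma 3 applies. By (20), replacing $h$ by $\nu g$ on the right side of (8) costs $o(1/n)$. By (6), removing the factor $\mathbf 1_{(-r,r)}$ from $\ell_1$ there costs $O(\kappa/r)=o(1/n)$. Replacing $\mu_0$ by $\mu$ costs $O(n^{-2})$. Thus (14), (21) and (22) yield
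$$1-\frac{\Delta_n}{P\nu^2}\ge\big\langle\min(\mu,\kappa)\rho+\varepsilon\log(2/\mu)\big\rangle+\varepsilon(\pi+L)-o(\theta_n). \tag{23}$$

Consider the pointwise inequality
$$\min(\mu,\kappa)\rho+\varepsilon\log(2/\mu)\ge\varepsilon\big(1+\log(2\rho/\varepsilon)\big). \tag{24}$$
It holds where $\mu\le\kappa$, because its right side is the minimum of $\mu\rho+\varepsilon\log(2/\mu)$ over all $\mu>0$. For large $n$ it also holds where $\mu>\kappa$ and $\rho\ge n^{-1/16}$, because its right side is then at most $\varepsilon\rho+\varepsilon\log(2/\varepsilon)\le\kappa\rho$.

Where $\rho<n^{-1/16}$, inequality (24) fails by at most $Cn^{-1}\log n$. This set has measure $o(1/\log n)$ in a period, since $\log\rho$ is integrable. So (24) holds in the mean up to $o(1/n)$. Inserting it into (23) proves "$\ge$" in (15).

**Lower bound.** We construct a weight that gives "$\le$" in (15). Define an even function $v$ as follows:

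- on $[0,r)$, let $v=1$;
- on each cell in $[r,\Omega-r)$, let $v=V(\alpha')$, where $\Omega\alpha'$ is the midpoint of the cell;
- on $[\Omega-r,\infty)$, let $v=0$.

Then $v$ is nonincreasing on $[0,\infty)$, and $v(\xi)+v(\xi-\Omega)=1$ almost everywhere on $(0,\Omega)$. Hence $v$ is a convex combination of the $\mathbf 1_{I_j}$. The coefficient of $\mathbf 1_{I_j}$ is the downward jump of $v$ at the right endpoint of $I_j$.

Let $\mu$ be any periodic function with $n^{-2}\le\mu\le C/n$, and put
$$u(\xi)=\begin{cases}(1-\mu(\xi))\,v(\xi),&|\xi|<\Omega-r,\\ \mu(\xi)\,W\big((|\xi|+r)/\Omega\big),&|\xi|\ge\Omega-r.\end{cases}$$
Since $2\sum_{k\ge1}W(k)=1$, we have $u\in\mathcal U_n$. Let $\ell_1$ and $\ell_2$ be the restrictions of $-\log u$ to $(-r,r)$ and to its complement.

For large $n$ we have $\ell_1\le\kappa$. The pointwise bound in (7) follows from three estimates: $-\log(1-\mu)\le C/n\le Cr^2/n^2$, $\ -\log V(\alpha')\le C\alpha'^2\log n$, and $-\log(\mu W(s))\le Cs^2\log n$.

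The integral $\int\ell_2\xi^{-2}d\xi$ has three parts.

- The factor $1-\mu$ contributes $O(1/(nr))$.
- The factor $v$ contributes $(2\pi+o(1))/\Omega$, by (17) and dominated convergence. A majorant is $\alpha^{-2}\log\big(1+16\alpha^2/(1-\alpha)^2\big)$.
- The region $|\xi|\ge\Omega-r$ contributes $(1+O(m/n))\,\frac2\Omega\big(\langle\log(2/\mu)\rangle+L\big)$, by (18) and (19).

In particular, the second bound in (7) holds. Now use (12) with $y=x$, Lemma 3 and (14). They give
$$1-\frac{\Delta_n}{P\nu^2}\le\big\langle\mu\rho+\varepsilon\log(2/\mu)\big\rangle+\varepsilon(\pi+L)+o(\theta_n).$$

If $\gamma=0$, take $\mu=n^{-2}$. If $\gamma>0$, fix $M>1$ and take $\mu=\varepsilon/\rho_M$, where $\rho_M=\min(M,\max(\rho,1/M))$. The right side becomes
$$d_n+\varepsilon\big\langle\rho/\rho_M-1+\log(\rho_M/\rho)\big\rangle+o(\theta_n).$$
The mean does not depend on $n$, and it tends to zero as $M\to\infty$ by dominated convergence. Since $\varepsilon=O(\theta_n)$, this completes the proof of (15). ∎

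The leading term has an interpretation that does not depend on $a$. Let $\nu(t)$ be the norm of the operator $\Gamma$ built from $a(\cdot+t)$. Then $P\nu(t)^2$ is the value from [8] when the observations extend up to time $t$.

**Corollary.** *Under (2) and (V),*
$$\Delta_n=P\,\nu\Big(\frac{T\log n}{2\pi^2n}\Big)^2+o\Big(\frac{\log n}n\Big).$$

*Proof.* By (6), as $t\downarrow0$,
$$\nu(t)^2=\max_{\|y\|=1}\int_t^\infty|\Gamma y|^2=\sup_{\|y\|=1}\big(\|\Gamma y\|^2-t\,|(\Gamma y)(0)|^2\big)+o(t).$$
The maximizing vectors approach the top eigenspace of $\Gamma^*\Gamma$. Hence $\nu(t)^2=\nu^2(1-\gamma t+o(t))$, and Theorem 2(a) applies. ∎

The constant $\gamma$ is positive whenever $a$ is nonnegative and nonincreasing. Indeed, the entries of $\Gamma^*\Gamma$ are then positive on the indices $p$ with $a(pT)>0$, and zero elsewhere. Every top eigenvector $x$ is therefore supported on these indices and has constant argument, so $\sum_px_pa(pT)\ne0$.

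**Example 1.** For the integral over the next period, $a=\mathbf 1_{[0,T)}$, we have $\nu^2=T$ and $\gamma=1/T$. Hence
$$\Delta_n=PT\Big[1-(1+o(1))\frac{\log n}{2\pi^2n}\Big].$$

**Example 2.** For $a(t)=e^{-\beta t}$ with $\beta>0$, we have $g=\sqrt{2\beta}\,e^{-\beta t}$ and $\gamma=2\beta$. With $q=1-e^{-2\beta T}$,
$$\Delta_n=\frac P{2\beta q}\Big[1-\frac{\beta T}{\pi^2n}\Big(\log\frac{2\pi^2qn}{\beta T}+1+\pi+L\Big)+o\Big(\frac1n\Big)\Big].$$

## 4. Conclusions

The classes $\mathbf Y_n$ connect Grenander's stationary game with the game of Dubovets'ka and Moklyachuk. Under (2), each intermediate game has a value and a least favorable process that is a sum of $n+1$ modulated, jointly stationary processes. No finite number of cycle frequencies attains the unrestricted value $P\nu^2$.

For $a$ of bounded variation, the restriction to $n$ cycle frequencies is worth an extra observation time $T\log n/(2\pi^2n)$, up to $o(n^{-1}\log n)$ in the error. Under condition (S), the term of order $1/n$ is also determined. For functions $a$ with jumps in $(0,\infty)$, that term remains open.
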